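\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\Rg}{\mathcal R}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\ug}{\underline{\gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dat}{dat}
\DeclareMathOperator{\tr}{tr}

\title{Two-Sided Index Conditions in the General Pole Assignment Problem
by Dynamic Output Feedback}
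\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a real controllable and observable system with controllability
indices $k_1\ge\dots\ge k_m>0$ and observability indices
$o_1\ge\dots\ge o_p>0$, and put $r=\min(m,p)$. It is shown that a dynamic
output compensator, not necessarily minimal, can give the closed loop any
invariant polynomials whose degrees $d_1\ge d_2\ge\cdots$ satisfy
\[
\textstyle\sum_{i\le j}d_i\ \ge\ \sum_{i\le j}(k_i+o_i-1)+\min(j,r-1),
\qquad 1\le j\le r.
\]
No genericity is assumed. At the price of the last term, this replaces the
largest index $o_1$ in the theorem of Rosenbrock and Hayton by the individual
indices $o_i$. The last term can be omitted when the poles are real and
$d_i\ge k_i+o_i-1$ for every $i\le r$. A system with four states shows that it
cannot be omitted in general. Conversely, if $d_j\ge\max(k_1,o_1)$, the $j$-th
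inequality without that term is necessary for the polynomials to be assignable
to all systems with the given indices.
\end{abstract}

\section{Introduction}\label{secintro}

The \emph{general pole assignment problem} asks which similarity classes can be
given by feedback to the state matrix of a linear system
\[
\dot x=Fx+Gu,\quad y=Hx,\qquad
F\in\RR^{n\times n},\ G\in\RR^{n\times m},\ H\in\RR^{p\times n}.
\]
Throughout the paper a \emph{system} is a controllable and observable triple
$(F,G,H)$ with $\rank G=m$ and $\rank H=p$. Its controllability indices are
$k_1\ge\dots\ge k_m$ and its observability indices are $o_1\ge\dots\ge o_p$.
A \emph{compensator} of order $q\ge0$ is a feedback law $\dot z=Jz+Ly$,
$u=Nz+Ky$ with real matrices and $z\in\RR^q$. It is not required to be minimal.
The state matrix of the closed loop is
\begin{equation}\label{eqcl}
\begin{bmatrix}F+GKH&GN\\ LH&J\end{bmatrix}.
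\end{equation}
Let $\ua=(\alpha_1,\alpha_2,\dots)$ be real monic polynomials with
$\alpha_{i+1}\mid\alpha_i$, almost all equal to $1$, and let
$d_i=\deg\alpha_i$. We call $\ua$ \emph{assignable} to $(F,G,H)$ if it is the
list of invariant polynomials of \eqref{eqcl} for some compensator. The order
of that compensator is then $\sum d_i-n$.

For static state feedback the problem was solved by Rosenbrock \cite{Ro70}: the
condition is that $(d_1,d_2,\dots)$ majorize $(k_1,\dots,k_m)$. Baraga\~na,
Puerta and Zaballa \cite{BPZ} have recently described all the solutions by
means of truncated observability matrices of a matrix in the prescribed class.

For dynamic output feedback, the basic result valid for every system is due to
Rosenbrock and Hayton \cite{RH78} (see also \cite{Em81,ZK85}). It states that
$(\alpha_1,\dots,\alpha_m)$ is assignable if
\begin{equation}\label{eqRH}
\sum_{i\le j}d_i\ \ge\ \sum_{i\le j}(k_i+o_1-1),\qquad 1\le j\le m,
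\end{equation}
with equality for $j=m$. The order used is $m(o_1-1)$, which can be as large as
$m(n-p)$. Lower orders are known if only the characteristic polynomial is
prescribed \cite{BP70} or if the system is generic \cite{DM83,RW96,Wa96}.

Condition \eqref{eqRH} uses all the controllability indices but only one
observability index. Put
\[
r=\min(m,p),\qquad \ell_i=k_i+o_i-1\quad(1\le i\le r).
\]
The natural symmetric condition is
\begin{equation}\label{eqC}
\sum_{i\le j}d_i\ \ge\ \sum_{i\le j}\ell_i,\qquad 1\le j\le r.
\end{equation}
As we recall it, a sharpening of this form was proposed in \cite{RH78} and was
taken up in \cite{Ko79}. We have not been able to check this attribution, and
no proof below depends on it. When $m\le p$ and $o_1=\dots=o_m$, the
inequalities \eqref{eqC} and \eqref{eqRH} coincide. Our aim is to find out how
close \eqref{eqC} is to the truth for arbitrary indices. We prove the
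following.
\begin{enumerate}
\item[(a)] Let $h\le r-1$ be the number of indices $i$ with $d_i>d_r$. If the
$j$-th inequality in \eqref{eqC} holds with $\min(j,h)$ to spare for every $j$,
then $\ua$ is assignable (Theorem \ref{thmain}). For $m\le p$ this works from
the order $\sum_{i\le m}(o_i-1)+h$ on, and this number is always less than $n$.
\item[(b)] Nothing has to be spared if the roots are real and $d_i\ge\ell_i$
for all $i\le r$, whatever the multiplicities of the roots
(Theorem \ref{thexact}).
\item[(c)] If $\ua$ is assignable to all systems with the given indices, then
the $j$-th inequality in \eqref{eqC} holds whenever $d_j\ge\max(k_1,o_1)$
(Theorem \ref{thnec}).
\item[(d)] Condition \eqref{eqC} alone is not sufficient over $\RR$
(Example \ref{exfour}).
\end{enumerate}
Thus, when $d_r\ge\max(k_1,o_1)$, the necessary and the sufficient conditions
for assignability to all systems with given indices differ by at most one
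degree per invariant polynomial. Concerning (b), a state feedback combined with
a reduced-order observer reaches the degrees $\ell_i$ when the two parts of the
design have no common pole. When they share poles, the Jordan structure depends
on a coupling term which that design does not control. Statement (b) includes
this case, and in particular the deadbeat case $\alpha_i=s^{\ell_i}$.

The starting point is a two-sided version of the construction in \cite{BPZ}. A
compensator amounts to a factorization of a Hankel matrix attached to the
system into a truncated observability matrix and a truncated controllability
matrix. This reformulation is close to the compensator synthesis of Schumacher
\cite{Sc80} and to the use of partial realizations by Antoulas \cite{An85}. In
the proof of (a) we also use the idea, due to Wang \cite{Wa96} (see also
\cite{RW96}), of obtaining surjectivity over $\RR$ by linearizing a homogeneous
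map at one of its zeros.

Section \ref{secprel} contains the notation and the known results that we use.
The reformulation is proved in Section \ref{sechankel}. Section \ref{seccommon}
studies the effect of a common factor of the invariant polynomials and proves
(b). Section \ref{secgeneral} proves (a), together with a variant that contains
the bound of Brasch and Pearson. Statements (c) and (d) are proved in
Section \ref{secnec}.

\section{Notation and preliminary results}\label{secprel}

\subsection{Invariant polynomials and indices}

A list $\ua$ as in the Introduction will be called a \emph{chain}. Terms equal
to $1$ are added or removed at its end as convenient. Note that our numbering
is opposite to that of \cite{BPZ}. We write $\OO(\ua)$ for the similarity class
of real matrices of size $\sum d_i$ with invariant polynomials $\ua$. Three
classical facts will be needed.

\begin{proposition}[{\cite{Lu67}}]\label{prluen}
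Let $k_1\ge\dots\ge k_m>0$ have sum $n$ and let $\rank G=m$. The pair $(F,G)$
is controllable with indices $k_1,\dots,k_m$ if and only if there are row
vectors $\eta_1,\dots,\eta_m$ such that the rows $\eta_iF^t$, $0\le t<k_i$,
form a basis and $\Ima G$ is the common kernel of those with $t<k_i-1$.

Dually, $(H,F)$ is observable with indices $o_1,\dots,o_p$ if and only if there
are column vectors $\zeta_1,\dots,\zeta_p$ such that the vectors $F^t\zeta_j$,
$0\le t<o_j$, form a basis and those with $t<o_j-1$ span $\Ker H$.
\end{proposition}

The next statement is the sufficiency part of Rosenbrock's theorem, in the form
used in \cite[Section 4]{BPZ}.

\begin{proposition}[{\cite{Ro70}}]\label{prros}
Let $A$ be a real or complex $n\times n$ matrix whose invariant polynomials
have degrees that majorize the partition $(k_1,\dots,k_m)$ of $n$. Then there
are rows $c_1,\dots,c_m$ such that the $c_iA^t$, $0\le t<k_i$, form a basis.
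\end{proposition}

\begin{proposition}[{see \cite[Ch.~II]{Mac95}}]\label{prsub}
Let $A\in\OO(\ua)$. The restriction of $A$ to the invariant subspace generated
by $j$ vectors has at most $j$ nonconstant invariant polynomials, and the
$i$-th of them divides $\alpha_i$.
\end{proposition}

\subsection{Partial realizations with a prescribed state matrix}

A \emph{pattern} of size $m\times p$ is a pair $(\lambda,\mu)$ of nonincreasing
sequences of integers $\lambda=(\lambda_1,\dots,\lambda_m)$,
$\mu=(\mu_1,\dots,\mu_p)$. Negative entries are allowed. We write $|\lambda|$
for the sum of the entries, and $\lambda-b$ for the result of subtracting the
integer $b$ from each of them. The \emph{data} of this pattern are the real
arrays
\[
\xi=\big(\xi_{ij}(t)\big),\qquad 1\le i\le m,\quad 1\le j\le p,\quad
0\le t<\lambda_i+\mu_j .
\]
They form a vector space $\DD(\lambda,\mu)$. A rational matrix $M$ has an
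expansion $\sum_tM^{(t)}s^{-t-1}$ at infinity. We put $\res M=M^{(0)}$ and
$\dat M=(M_{ij}^{(t)})\in\DD(\lambda,\mu)$. These do not change if a polynomial
matrix is added to $M$.

For a monic polynomial $\beta=\sum_l\beta_ls^l$ of degree $b$ we define
$\beta\xi\in\DD(\lambda-b,\mu)$ by
\[
(\beta\xi)_{ij}(t)=\sum_l\beta_l\,\xi_{ij}(t+l).
\]
Then $\beta\dat M=\dat(\beta M)$. The map $\xi\mapsto\beta\xi$ is onto, and
$\xi$ is determined by $\beta\xi$ and by its entries with $t<b$.

\begin{definition}
Let $A\in\OO(\ua)$. The chain $\ua$ \emph{realizes} $\xi\in\DD(\lambda,\mu)$ if
there are rows $c_1,\dots,c_m$ and columns $b_1,\dots,b_p$ such that
\begin{equation}\label{eqreal}
c_iA^tb_j=\xi_{ij}(t),\qquad 0\le t<\lambda_i+\mu_j .
\end{equation}
If $\lambda$ and $\mu$ are nonnegative, the realization is called
\emph{independent} when the rows $c_iA^t$, $0\le t<\lambda_i$, are linearly
independent and so are the columns $A^tb_j$, $0\le t<\mu_j$.
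\end{definition}

These notions do not depend on the choice of $A$. Since $A$ is similar to
$A^T$, rows and columns play symmetric roles.

We will mostly use a polynomial description. Let
$\ua=(\alpha_1,\dots,\alpha_a)$ and $\Phi=\diag(\alpha_1,\dots,\alpha_a)$. Take
for $A$ the multiplication by $s$ on $\RR[s]^a/\Phi\RR[s]^a$. Every linear
functional on this space has the form $w\mapsto\res(c\,\Phi^{-1}w)$ for a
polynomial row $c$, and it is zero exactly when $c\,\Phi^{-1}$ is polynomial.
Hence a realization of $\xi$ is given by polynomial matrices $C$ and $B$, of
sizes $m\times a$ and $a\times p$, with
\begin{equation}\label{eqrho}
\rho(C,B):=\dat(C\Phi^{-1}B)=\xi .
\end{equation}
The $l$-th column of $C$ and the $l$-th row of $B$ matter only modulo
$\alpha_l$, so $\rho$ is a bilinear map on finite-dimensional spaces. The
realization is independent if and only if both of the following hold.
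\begin{itemize}
\item[(L)] If $u$ is a polynomial row with $\deg u_i<\lambda_i$ and
$uC\Phi^{-1}$ is polynomial, then $u=0$.
\item[(R)] If $v$ is a polynomial column with $\deg v_j<\mu_j$ and
$\Phi^{-1}Bv$ is polynomial, then $v=0$.
\end{itemize}

\section{Compensators and truncated Hankel matrices}\label{sechankel}

Let $(F,G,H)$ be a system, put $k=(k_1,\dots,k_m)$ and $o=(o_1,\dots,o_p)$, and
choose $\eta_i$ and $\zeta_j$ as in Proposition \ref{prluen}. The \emph{data of
the system} are
\begin{equation}\label{eqdata}
\xi\in\DD(k,o-1),\qquad \xi_{ij}(t)=\eta_iF^t\zeta_j,\qquad
0\le t\le k_i+o_j-2 .
\end{equation}

\begin{theorem}\label{thred}
A chain is assignable to a system if and only if it realizes the data of the
system.
\end{theorem}

\begin{proof}
Let $A$ be the matrix \eqref{eqcl}, and put
$c_i=\begin{bmatrix}\eta_i&0\end{bmatrix}$ and
$b_j=\begin{bmatrix}\zeta_j^T&0\end{bmatrix}^T$. We have $\eta_iF^tG=0$ for
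$t<k_i-1$ and $HF^t\zeta_j=0$ for $t<o_j-1$. Therefore
\[
c_iA^t=\begin{bmatrix}\eta_iF^t&0\end{bmatrix}\quad(t<k_i),\qquad
A^tb_j=\begin{bmatrix}F^t\zeta_j\\0\end{bmatrix}\quad(t<o_j).
\]
Multiplying these rows and columns gives \eqref{eqreal}.

Conversely, let $A\in\OO(\ua)$ have size $\nu$ and assume \eqref{eqreal}.
Define $P\in\RR^{n\times\nu}$ and $Q\in\RR^{\nu\times n}$ by
\[
\eta_iF^tP=c_iA^t\quad(t<k_i),\qquad QF^t\zeta_j=A^tb_j\quad(t<o_j).
\]
By \eqref{eqreal} and \eqref{eqdata},
$\eta_iF^t(PQ-I_n)F^{t'}\zeta_j=0$ for all $t<k_i$ and $t'<o_j$. Hence
$PQ=I_n$. Moreover, $\eta_iF^t(PA-FP)=0$ for $t<k_i-1$ and
$(AQ-QF)F^t\zeta_j=0$ for $t<o_j-1$. That is,
\[
\Ima(PA-FP)\subseteq\Ima G,\qquad \Ker H\subseteq\Ker(AQ-QF).
\]
Choose a basis of $\RR^\nu=\Ima Q\oplus\Ker P$ in which
$P=Q^T=\begin{bmatrix}I_n&0\end{bmatrix}$, and let $A_{11}$, $A_{12}$,
$A_{21}$, $A_{22}$ be the blocks of $A$. The images of $A_{11}-F$ and $A_{12}$
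lie in $\Ima G$, while $A_{11}-F$ and $A_{21}$ vanish on $\Ker H$. So $A$ has
the form \eqref{eqcl}.
\end{proof}

For $\xi\in\DD(k,o-1)$ let $\mathcal H(\xi)$ be the $n\times n$ matrix whose
entry in row $(i,t)$ and column $(j,t')$ is $\xi_{ij}(t+t')$, where
$0\le t<k_i$ and $0\le t'<o_j$.

\begin{remark}
Equations \eqref{eqreal} say that $\mathcal H(\xi)$ is the product of the
matrix with rows $c_iA^t$ and the matrix with columns $A^{t'}b_j$. If $H=I_n$
and $q=0$, this only asks the first factor to be invertible. Up to the order of
its rows, that factor is then one of the truncated observability matrices of
\cite[Section 4]{BPZ}.
\end{remark}

\begin{lemma}\label{lemplant}
Let $k$ and $o$ be partitions of $n$ with positive parts, and let
$\xi\in\DD(k,o-1)$. If $\mathcal H(\xi)$ is invertible, then $\xi$ is the array
of data of a system with indices $k$ and $o$.
\end{lemma}

\begin{proof}
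Choose a basis of rows $\eta_{i,t}$ and a basis of columns $\zeta_{j,t'}$ with
$\eta_{i,t}\zeta_{j,t'}=\xi_{ij}(t+t')$. Put $\xi_{ij}(k_i+o_j-1)=0$ and define
$F$ by $\eta_{i,t}F\zeta_{j,t'}=\xi_{ij}(t+t'+1)$. Then
$\eta_{i,t}F=\eta_{i,t+1}$ for $t<k_i-1$ and $F\zeta_{j,t'}=\zeta_{j,t'+1}$ for
$t'<o_j-1$. Let the columns of $G$ be a basis of the common kernel of the
$\eta_{i,t}$ with $t<k_i-1$. Let $H$ have full row rank and kernel spanned by
the $\zeta_{j,t'}$ with $t'<o_j-1$. Now apply Proposition \ref{prluen} with
$\eta_i=\eta_{i,0}$ and $\zeta_j=\zeta_{j,0}$.
\end{proof}

\section{Common factors and the degrees $k_i+o_i-1$}\label{seccommon}

In this section a chain is built up by multiplying all its terms by a common
factor, one factor at a time. The main point is that this can be done without
losing the independence of the realizations.

\begin{lemma}\label{lemshift}
Let $R$ be a square real rational matrix and $\Sigma\subset\CC$ a finite set.
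There is a real constant matrix $Z$ such that $R+Z$ has an inverse without
poles in $\Sigma$.
\end{lemma}

\begin{proof}
Write $R=X^{-1}Y$ with left coprime polynomial matrices $X$, $Y$, so that
$(R+Z)^{-1}=(Y+XZ)^{-1}X$. For $z\in\Sigma$ the matrix
$\begin{bmatrix}X(z)&Y(z)\end{bmatrix}$ has full row rank. Hence
$\det(Y(z)+X(z)Z)$ is a nonzero polynomial in the entries of $Z$. Take a real
$Z$ at which none of these finitely many polynomials vanishes.
\end{proof}

\begin{lemma}\label{lemcommon}
Let $(\lambda,\mu)$ be a pattern of size $m\times p$ with $m\le p$, let
$\ua=(\alpha_1,\dots,\alpha_m)$ be a chain, and let $\beta$ be a real monic
divisor of $\alpha_m$ of degree $b$. Put $\lambda'=\lambda-b$ and
$\ua'=(\alpha_1/\beta,\dots,\alpha_m/\beta)$.
\begin{enumerate}
\item[(i)] If $\ua'$ realizes all of $\DD(\lambda',\mu)$, then $\ua$ realizes
all of $\DD(\lambda,\mu)$.
\item[(ii)] Assume that $m=p$ and that $\lambda'$ and $\mu$ are nonnegative. If
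every element of $\DD(\lambda',\mu)$ has an independent realization by $\ua'$,
then every element of $\DD(\lambda,\mu)$ has an independent realization by
$\ua$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\diag(\alpha_1,\dots,\alpha_m)=\beta\Phi'$. Let $\Rg$ be the ring
of real rational functions without poles at the roots of $\alpha_1$.

It is enough to construct $C$ and $B$ with entries in $\Rg$ such that
$C\Phi^{-1}B$ has the required data and has its finite poles among the roots of
$\alpha_1$. Indeed, replace $C$ and $B$ by polynomial matrices congruent to
them modulo $\alpha_1\Rg$. This changes $C\Phi^{-1}$, $\Phi^{-1}B$ and
$C\Phi^{-1}B$ by matrices over $\Rg$, and the last change is then a polynomial
matrix. For $C$ and $B$ over $\Rg$, the words ``is polynomial'' in (L) and (R)
are to be read as ``has entries in $\Rg$''.

(i) Let $\xi\in\DD(\lambda,\mu)$ and let $(C',B')$ realize $\beta\xi$ by
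$\ua'$. Replacing $C'$ by $C'+Z\Phi'$ gives the same realization. So, by
Lemma \ref{lemshift}, we may assume that $C'$ is nonsingular and that
\[
D=\Phi'C'^{-1}
\]
has entries in $\Rg$. Put $M'=C'\Phi'^{-1}B'=D^{-1}B'$. We can choose a
polynomial matrix $\Delta$ such that the expansion of
\[
M=(M'+\Delta)/\beta
\]
agrees with $\xi$ in all the prescribed entries with $t<b$. Since
$\beta\dat M=\dat M'=\beta\xi$, we get $\dat M=\xi$. The matrix
$B_0=\beta DM=B'+D\Delta$ has entries in $\Rg$, and $C'\Phi^{-1}B_0=M$. This
proves (i).

(ii) Now take $(C',B')$ independent. Replacing $\Delta$ by $\Delta+\beta Z$
adds $Z$ to $M$. So we may also assume that $M^{-1}$ exists and has entries in
$\Rg$. The same is then true of the entries of
$M'M^{-1}=\beta I-\Delta M^{-1}$. For $\theta\in\RR$ put
\[
E_\theta=I+\theta M'M^{-1},\qquad C_\theta=E_\theta^{-1}C',\qquad
B_\theta=B_0+\theta\beta B' .
\]
For all but finitely many $\theta$ the matrix $E_\theta$ is invertible over
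$\Rg$, and
\[
C_\theta\Phi^{-1}B_\theta=E_\theta^{-1}(M+\theta M')=M .
\]
Thus $(C_\theta,B_\theta)$ realizes $\xi$. Each of (L) and (R) asserts the
injectivity of a linear map between finite-dimensional spaces, and these maps
depend rationally on $\theta$. Hence it suffices to prove (L) for one value of
$\theta$ and (R) for another.

For (L) take $\theta=0$. Let $\deg u_i<\lambda_i$ and assume that
$uC'\Phi^{-1}=uD^{-1}/\beta$ has entries in $\Rg$. Multiplying by $D$ shows
that $u'=u/\beta$ has entries in $\Rg$. As $\beta\mid\alpha_1$, the row $u'$ is
polynomial, and $\deg u_i'<\lambda_i'$. Also $u'C'\Phi'^{-1}$ has entries in
$\Rg$. The independence of $(C',B')$ gives $u'=0$.

For (R) observe that
\[
\theta^{-1}\Phi^{-1}B_\theta=\Phi'^{-1}B'+\theta^{-1}\Phi^{-1}B_0 .
\]
Condition (R) holds for $\Phi'^{-1}B'$, and injectivity is an open condition.
So (R) holds for $B_\theta$ when $\theta$ is large.
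\end{proof}

\begin{proposition}\label{prindep}
Let $(\gamma_1',\dots,\gamma_a')$ and $(\gamma_1'',\dots,\gamma_a'')$ be chains
with degrees $\lambda=(\lambda_1,\dots,\lambda_a)$ and
$\mu=(\mu_1,\dots,\mu_a)$. Every element of $\DD(\lambda,\mu)$ has an
independent realization by
$(\gamma_1'\gamma_1'',\dots,\gamma_a'\gamma_a'')$.
\end{proposition}

\begin{proof}
We use induction on $a+|\lambda|+|\mu|$. There is nothing to prove if
$|\lambda|+|\mu|=0$. If $\lambda_a>0$, apply Lemma \ref{lemcommon}(ii) with
$\beta=\gamma_a'$. If $\mu_a>0$, apply it to the transposed data with
$\beta=\gamma_a''$.

Assume that $\lambda_a=\mu_a=0$, so that the last polynomial of the chain is
$1$. By induction, the first $a-1$ rows and columns of $\xi$ have an
independent realization. The remaining equations are
\[
c_aA^tb_j=\xi_{aj}(t)\quad(j<a,\ t<\mu_j),\qquad
c_iA^tb_a=\xi_{ia}(t)\quad(i<a,\ t<\lambda_i).
\]
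By independence they can be solved for $c_a$ and $b_a$. These two vectors do
not enter the definition of independence, so the enlarged realization is still
independent.
\end{proof}

\begin{theorem}\label{thexact}
Let $(F,G,H)$ be a system and let $\ug=(\gamma_1,\dots,\gamma_r)$ be a chain
with $\deg\gamma_i=k_i+o_i-1$. Assume that, for each $i<r$, the quotient
$\gamma_i/\gamma_{i+1}$ has a real factor of degree $k_i-k_{i+1}$. Then every
chain $\ua$ with $\gamma_i\mid\alpha_i$ for $i\le r$ is assignable.

In particular, a chain whose roots are all real is assignable if
$d_i\ge k_i+o_i-1$ for $1\le i\le r$.
\end{theorem}

\begin{proof}
Data realized by $\ug$ are realized by $\ua$: multiply the $i$-th row of $B$ in
\eqref{eqrho} by $\alpha_i/\gamma_i$, and pad $C$ and $B$ with zeros. By
Theorem \ref{thred} it suffices to show that $\ug$ realizes all of
$\DD(k,o-1)$.

The hypothesis is symmetric in $k$ and $o$, so we may assume $m\le p$. By
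Lemma \ref{lemcommon}(i) with $\beta=\gamma_r$, it suffices that the chain
$(\gamma_i/\gamma_r)$ realize all of $\DD(k-\ell_r,o-1)$. This space is
$\DD(\lambda,\mu)$ for $\lambda=k-k_r$ and $\mu=o-o_r$. By hypothesis,
$\gamma_i/\gamma_r=\gamma_i'\gamma_i''$ for two chains with degrees $\lambda_i$
and $\mu_i$, $i\le r$. Proposition \ref{prindep} gives an independent
realization of the first $r$ columns of the data. For $j>r$ we have
$\mu_j\le0$. The equations for $b_j$ then involve only the independent rows
$c_iA^t$, $t<\lambda_i$, so they can be solved.

If the roots of $\ua$ are real and $d_i\ge\ell_i$, choose successively
$\gamma_r,\dots,\gamma_1$ of degrees $\ell_r,\dots,\ell_1$ with
$\gamma_{i+1}\mid\gamma_i\mid\alpha_i$, where $\gamma_{r+1}=1$. Each quotient
is a product of real linear factors, so the hypothesis holds.
\end{proof}

The hypothesis on $\gamma_i/\gamma_{i+1}$ fails only if $k_i-k_{i+1}$ and
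$o_i-o_{i+1}$ are both odd and the quotient has no real root.

\section{Arbitrary real polynomials}\label{secgeneral}

We now drop all assumptions on the roots, and allow the excess degree of one
invariant polynomial to make up for a deficit in the following ones.

\begin{definition}
A chain is \emph{regular} for a pattern if the map $\rho$ of \eqref{eqrho} has
a zero at which its differential is onto.
\end{definition}

A regular chain realizes all data of the pattern, because the image of $\rho$
contains a neighbourhood of $0$ and is closed under multiplication by scalars.
If the space of data is zero, every chain is regular. We allow patterns without
rows or without columns, and their space of data is zero.

\begin{lemma}\label{lempeel}
Let $(\lambda,\mu)$ and $(\lambda',\mu')$ be patterns of sizes $m\times p$ and
$(m-1)\times(p-1)$ with $\lambda_i'\le\lambda_{i+1}$ and
$\mu_j'\le\mu_{j+1}$ for all $i$, $j$. Put $\sigma=|\lambda|-|\lambda'|$ and
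$\tau=|\mu|-|\mu'|$. If $d_1\ge\sigma+\tau+1$ and $(\alpha_2,\alpha_3,\dots)$
is regular for $(\lambda',\mu')$, then $(\alpha_1,\alpha_2,\dots)$ is regular
for $(\lambda,\mu)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_1+\rho_2$. Here $\rho_1(u,v)=\dat(uv^T/\alpha_1)$ for
polynomial columns $u$, $v$, and $\rho_2$ is the map \eqref{eqrho} of
$(\alpha_2,\alpha_3,\dots)$ for the pattern $(\lambda,\mu)$. Let $\rho'$ be the
map of $(\alpha_2,\alpha_3,\dots)$ for the pattern $(\lambda',\mu')$.

\emph{Step 1: a zero of $\rho_1$.} Define
\[
\sigma_1=\tau_1=0,\qquad \sigma_{i+1}=\sigma_i+\lambda_i-\lambda_i',\qquad
\tau_{j+1}=\tau_j+\mu_j-\mu_j' .
\]
Since $\lambda_i'\le\lambda_{i+1}\le\lambda_i$, the sequences $\sigma_i$ and
$\sigma_i+\lambda_i$ are nondecreasing, and $\sigma_m+\lambda_m=\sigma$.
Likewise $\tau_j$ and $\tau_j+\mu_j$ are nondecreasing, and
$\tau_p+\mu_p=\tau$. Take $u_i=s^{\sigma_i}$ and $v_j=s^{\tau_j}$. At infinity,
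$u_iv_j/\alpha_1=O(s^{-\lambda_i-\mu_j-1})$. Hence $\rho_1(u,v)=0$. The
differential of $\rho_1$ at this point is
\[
\Lambda(\dot u,\dot v)=\dat\big((\dot uv^T+u\dot v^T)/\alpha_1\big).
\]

\emph{Step 2: the image of $\Lambda$.} The dual of $\DD(\lambda,\mu)$ is the
space $\DD^*(\lambda,\mu)$ of polynomial matrices $\Theta$ with
$\deg\Theta_{ij}<\lambda_i+\mu_j$, under the pairing
$\langle\Theta,\dat M\rangle=\res\tr(\Theta^TM)$. Such a matrix annihilates
$\Ima\Lambda$ if and only if $\alpha_1$ divides $\Theta v$ and $u^T\Theta$. The
entries of these two vectors have degree less than $\sigma+\tau$. So the
condition is
\begin{equation}\label{eqann}
\Theta v=0,\qquad u^T\Theta=0 .
\end{equation}
Let $U$ be the $m\times(m-1)$ matrix with columns
$s^{\sigma_{i+1}-\sigma_i}e_i-e_{i+1}$, where the $e_i$ are the unit vectors.
Define $V$, of size $p\times(p-1)$, in the same way from the $\tau_j$. If
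$\Theta'\in\DD^*(\lambda',\mu')$, then $U\Theta'V^T$ belongs to
$\DD^*(\lambda,\mu)$ and satisfies \eqref{eqann}.

Conversely, let $\Theta\in\DD^*(\lambda,\mu)$ satisfy \eqref{eqann}. All row
and column sums of the matrix $(s^{\sigma_a+\tau_l}\Theta_{al})$ vanish. So we
can define, for $i<m$ and $j<p$,
\[
\Theta'_{ij}
=s^{-\sigma_{i+1}-\tau_{j+1}}\sum_{a\le i,\ l\le j}s^{\sigma_a+\tau_l}\Theta_{al}
=s^{-\sigma_{i+1}-\tau_{j+1}}\sum_{a>i,\ l>j}s^{\sigma_a+\tau_l}\Theta_{al}.
\]
The second expression shows that $\Theta'_{ij}$ is a polynomial. The first
shows that its degree is less than $\lambda_i'+\mu_j'$. Taking differences in
$i$ and in $j$ gives $\Theta=U\Theta'V^T$.

Let $\pi:\DD(\lambda,\mu)\to\DD(\lambda',\mu')$ be the adjoint of
$\Theta'\mapsto U\Theta'V^T$, so that $\pi(\dat M)=\dat(U^TMV)$. We have proved
\begin{equation}\label{eqker}
\Ima\Lambda=\Ker\pi,\qquad \pi\rho_2(C,B)=\rho'(U^TC,BV).
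\end{equation}

\emph{Step 3: a regular zero of $\rho$.} Deleting the first row of $U$ or of
$V$ leaves a unimodular matrix. Hence the linear map
$(C,B)\mapsto(U^TC,BV)$ is onto. Choose $(C_0,B_0)$ whose image is a zero of
$\rho'$ with surjective differential. By \eqref{eqker} there is
$(\dot u_0,\dot v_0)$ with $\Lambda(\dot u_0,\dot v_0)=-\rho_2(C_0,B_0)$. For
$\varepsilon\in\RR$ put
\[
\Psi_\varepsilon(\dot u,\dot v,C,B)
=\Lambda(\dot u,\dot v)+\rho_2(C,B)+\varepsilon\rho_1(\dot u,\dot v).
\]
The map $\Psi_0$ vanishes at $(\dot u_0,\dot v_0,C_0,B_0)$. The image of its
differential there contains $\Ker\pi$ and is mapped by $\pi$ onto
$\DD(\lambda',\mu')$. So this differential is onto. By the implicit function
theorem, $\Psi_\varepsilon$ also has a zero with surjective differential for
small $\varepsilon\ne0$. Finally,
\[
\varepsilon\Psi_\varepsilon(\dot u,\dot v,C,B)
=\rho_1(u+\varepsilon\dot u,\,v+\varepsilon\dot v)+\rho_2(\varepsilon C,B),
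\]
and the right-hand side is $\rho$ after an invertible affine change of
variables.
\end{proof}

We write $x_+=\max(x,0)$.

\begin{proposition}\label{prregular}
Let $(\lambda,\mu)$ be a pattern of size $m\times p$ and $r=\min(m,p)\ge1$. A
chain $\ua$ is regular for $(\lambda,\mu)$ if
\begin{equation}\label{eqreg}
\sum_{i\le j}(\lambda_i+\mu_i)\le\sum_{i\le j}(d_i-1)_+,\qquad 1\le j\le r .
\end{equation}
\end{proposition}

\begin{proof}
If $\lambda_1+\mu_1\le0$, the space of data is zero. Otherwise
$e=d_1-1-\lambda_1-\mu_1\ge0$. We use induction on $r$. Start with
$\lambda'=(\lambda_2,\dots,\lambda_m)$ and $\mu'=(\mu_2,\dots,\mu_p)$. If
$r=1$, one of these sequences is empty and Lemma \ref{lempeel} applies at once.

Let $r\ge2$, and write $w_i=\lambda_i'+\mu_i'$ for $i\le r-1$. Perform the
following operation $e$ times. Take the last index $j\le r-1$ with $w_j=w_1$,
and lower $\lambda_j'$ or $\mu_j'$ by one so that both sequences stay
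nonincreasing. This is always possible. If $j<r-1$, then $w_j>w_{j+1}$, so one
of the two sequences drops at $j$. If $j=r-1$, one of them ends at $j$.

At the end $\sigma+\tau=d_1-1$, in the notation of Lemma \ref{lempeel}. By that
lemma and the induction hypothesis, it remains to check that
\begin{equation}\label{eqtail}
\sum_{i\le j}w_i\le\sum_{i=2}^{j+1}(d_i-1)_+,\qquad 1\le j\le r-1 .
\end{equation}
Let $j_0$ be the largest index that was lowered, with $j_0=0$ if $e=0$. For
$j\ge j_0$ the left-hand side of \eqref{eqtail} equals
$\sum_{i\le j+1}(\lambda_i+\mu_i)-(d_1-1)$, so \eqref{eqtail} follows from
\eqref{eqreg}.

Only maximal entries were lowered, so $w_1,\dots,w_{j_0}$ differ by at most
one. Such a sequence has the smallest partial sums among all nonincreasing
integer sequences of the same length with at least the same total. Hence
\eqref{eqtail} for $j=j_0$ implies \eqref{eqtail} for $j<j_0$.
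\end{proof}

\begin{theorem}\label{thmain}
Let $(F,G,H)$ be a system and $\ua$ a chain, and let $h$ be the number of
indices $i$ with $d_i>d_r$. If
\begin{equation}\label{eqmain}
\sum_{i\le j}d_i\ \ge\ \sum_{i\le j}(k_i+o_i-1)+\min(j,h),\qquad 1\le j\le r,
\end{equation}
then $\ua$ is assignable to $(F,G,H)$.
\end{theorem}

\begin{proof}
For $j\le r$ we have
$\sum_{i\le j}(d_i-d_r-1)_+=\sum_{i\le j}(d_i-d_r)-\min(j,h)$. So
\eqref{eqmain} is condition \eqref{eqreg} for the chain
$(\alpha_1/\alpha_r,\dots,\alpha_r/\alpha_r)$ and the pattern $(k-d_r,o-1)$. By
Proposition \ref{prregular}, this chain realizes all data of this pattern.
Apply Lemma \ref{lemcommon}(i) with $\beta=\alpha_r$, after transposing if
$m>p$. It shows that $(\alpha_1,\dots,\alpha_r)$, and therefore $\ua$, realizes
all of $\DD(k,o-1)$. The result follows from Theorem \ref{thred}.
\end{proof}

For instance, let $m=p=3$ and $k=o=(6,1,1)$. Condition \eqref{eqRH} requires
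order $15$. Theorem \ref{thmain} assigns every chain with degrees $(12,1,1)$ at
order $6$. Theorem \ref{thexact} assigns every chain with degrees $(11,1,1)$
and real roots at order $5$.

When fewer than $r$ nonconstant invariant polynomials are wanted, the order can
be lowered by first reducing the number of inputs.

\begin{corollary}\label{corfew}
Let $(F,G,H)$ be a system and $1\le c\le r$. A chain is assignable if
\[
\sum_{i\le j}d_i\ \ge\ \sum_{i>c}k_i+\sum_{i\le j}(k_i+o_i-1)+\min(j,c-1),
\qquad 1\le j\le c .
\]
\end{corollary}

\begin{proof}
Consider the following two conditions on $K_0\in\RR^{m\times p}$ and
$Z=\begin{bmatrix}z_1&\cdots&z_c\end{bmatrix}\in\RR^{m\times c}$, where
$F'=F+GK_0H$:
\begin{itemize}
\item the pair $(F',Gz_1)$ is controllable;
\item the vectors $F'^{\,t}Gz_i$, $i\le c$, $t<k_i$, are linearly independent.
\end{itemize}
Both are Zariski open. The first can be satisfied for every controllable and
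observable triple \cite{BP70}. The second can be satisfied with $K_0=0$, by the
definition of the controllability indices. So both hold for some $(K_0,Z)$.

The system $(F',GZ,H)$ has observability indices $o$. Let $k_1',\dots,k_c'$ be
its controllability indices. For $t\ge1$, the rank of
$\begin{bmatrix}GZ&\cdots&F'^{\,t-1}GZ\end{bmatrix}$ is
$n-\sum_i(k_i'-t)_+$, and it is at least $\sum_{i\le c}\min(k_i,t)$. Taking
$t=k_j$ with $j\le c$, we get
\[
\sum_{i\le j}k_i'\le jk_j+\sum_i(k_i'-k_j)_+
\le n-\sum_{j<i\le c}k_i=\sum_{i\le j}k_i+\sum_{i>c}k_i .
\]
Thus Theorem \ref{thmain} applies to $(F',GZ,H)$. Every closed-loop matrix of
this system is a closed-loop matrix of $(F,G,H)$.
\end{proof}

The least order covered by Corollary \ref{corfew} is $o_1+\dots+o_c-1$. For
$c=1$ this is the bound of Brasch and Pearson \cite{BP70}.

\section{Necessary conditions}\label{secnec}

\begin{theorem}\label{thnec}
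Let $k$ and $o$ be partitions of $n$ with $m$ and $p$ positive parts, and let
the chain $\ua$ be assignable to every system with indices $k$ and $o$. If
$j\le r$ and $d_j\ge\max(k_1,o_1)$, then
\[
\sum_{i\le j}d_i\ \ge\ \sum_{i\le j}(k_i+o_i-1).
\]
\end{theorem}

\begin{proof}
Put $f=\alpha_j$, $d=d_j$ and $\kappa=\max(k_1,o_1)$. Define
$\omega\in\DD(k-d,o-1)$ by $\omega_{ii}(\ell_i-d-1)=1$ for those $i\le j$ with
$\ell_i>d$, all other entries being zero.

We first show that some system has data $\xi$ with $f\xi=\omega$. The solutions
of this equation form an affine space $\xi^0+\mathcal N$, where
$\mathcal N=\{\xi:f\xi=0\}$. Since $d\ge\kappa$, there is a complex
$n\times n$ matrix $X$ with $f(X)=0$ whose invariant polynomials have degrees
$\kappa,\dots,\kappa,\kappa'$, where $0\le\kappa'<\kappa$. These degrees
majorize both $k$ and $o$. Apply Proposition \ref{prros} to $X$ and to $X^T$.
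It gives rows $\tilde c_i$ and columns $\tilde b_l$ such that the array
$(\tilde c_iX^t\tilde b_l)$ has an invertible matrix $\mathcal H$. This array
lies in the complexification of $\mathcal N$. So $\det\mathcal H$ is not
identically zero on $\mathcal N$.

Take $\xi^1\in\mathcal N$ with $\det\mathcal H(\xi^1)\ne0$. For large real
$\theta$, the array $\xi=\xi^0+\theta\xi^1$ has $\det\mathcal H(\xi)\ne0$. By
Lemma \ref{lemplant} it is the array of data of a system with indices $k$ and
$o$.

By Theorem \ref{thred}, $\xi$ has a realization \eqref{eqreal} with
$A\in\OO(\ua)$. Let $\mathcal V$ be the invariant subspace generated by
$b_1,\dots,b_j$. We have $f\mid\alpha_i$ for $i\le j$, so
Proposition \ref{prsub} gives
\begin{equation}\label{equp}
\dim f(A)\mathcal V\le\sum_{i\le j}(d_i-d).
\end{equation}
Let $W$ be the square matrix whose rows and columns are indexed by the pairs
$(i,t)$ with $i\le j$ and $0\le t<\ell_i-d$, and whose entry in position
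$((i,t),(l,t'))$ is $c_iA^tf(A)A^{t'}b_l$.

Give row $(i,t)$ the weight $t-k_i+1$ and column $(l,t')$ the weight
$t'-o_l+d+1$. The weight of an entry is the sum of the weights of its row and
its column. An entry of weight at most $0$ equals $\omega_{il}(t+t')$. Thus the
entries of negative weight vanish, and an entry of weight $0$ is $1$ if $i=l$
and $0$ otherwise.

The permutation $(i,t)\mapsto(i,\ell_i-d-1-t)$ uses only entries of weight $0$.
So the weights add up to $0$ along every permutation, and this one gives the
only nonzero term of $\det W$. Hence $W$ is invertible, and
\[
\dim f(A)\mathcal V\ge\sum_{i\le j}(\ell_i-d)_+\ge\sum_{i\le j}(\ell_i-d).
\]
Comparison with \eqref{equp} completes the proof.
\end{proof}

Some lower bound on $d_j$ is needed in Theorem \ref{thnec}. For $k=o=(2,2)$,
Corollary \ref{corfew} assigns every chain with degrees $(5,0)$, and these
violate \eqref{eqC} for $j=2$.

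The last example shows that the term $\min(j,h)$ cannot be removed from
Theorem \ref{thmain}, and that the hypothesis on the factors cannot be removed
from Theorem \ref{thexact}.

\begin{example}\label{exfour}
Let $n=4$, $m=p=3$ and
\[
\dot x_1=x_2,\quad \dot x_2=u_1,\quad \dot x_3=x_4+u_2,\quad \dot x_4=u_3,
\qquad y=(x_1,x_2,x_3).
\]
Then $k=o=(2,1,1)$ and $(\ell_1,\ell_2,\ell_3)=(3,1,1)$. The chains with these
degrees are
\[
\ua=\big((s-a)\beta,\ s-a,\ s-a\big),\qquad a\in\RR,\quad \deg\beta=2 .
\]
They all satisfy \eqref{eqC}. We claim that $\ua$ is assignable if and only if
$\beta$ has real roots.

Sufficiency follows from Theorem \ref{thexact}. Assume that $\beta$ has no real
root and that $A\in\OO(\ua)$ is a closed-loop matrix. Then
$\mathcal V=\Ima(A-aI)$ is a plane with no $A$-invariant line. No input acts on
$x_1$, and $x_4$ is not measured, so
\[
e_1^TA=e_2^T,\qquad Ae_4=e_3 .
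\]
It follows that $e_1^TA^te_4=0$ for $t=0,1,2$. The vector
$w=(A-aI)e_4=e_3-ae_4$ is nonzero, so $w$ and $Aw$ span $\mathcal V$. Both are
annihilated by $e_1^T$. Hence $e_1^T(A-aI)=0$, which contradicts
$e_1^TA=e_2^T$.

So a nonempty open set of real chains with degrees $(3,1,1)$ cannot be assigned
to this system.
\end{example}

\section{Conclusions}\label{secconc}

The assignment of invariant polynomials by a dynamic, not necessarily minimal,
output compensator has been reduced to a partial realization problem with a
prescribed state matrix. This gives sufficient conditions that hold for every
controllable and observable system and use the sums $k_i+o_i-1$ in place of the
numbers $k_i+o_1-1$ of Rosenbrock and Hayton. Arbitrary real polynomials need
at most one more degree for each of the first $r-1$ invariant polynomials.
Polynomials with real roots and $d_i\ge k_i+o_i-1$ need none. When
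$d_r\ge\max(k_1,o_1)$, condition \eqref{eqC} is necessary for assignability to
all systems with the given indices.

These results stop short of a complete characterization. Example \ref{exfour}
shows that between \eqref{eqC} and \eqref{eqmain} the answer can depend on the
roots as well as on the degrees. We have not decided whether \eqref{eqC} is
sufficient for all chains with real roots.

\end{document}
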